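# Online Submodular Minimization with Optimal Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated decisions with submodular costs on the subsets of $n$ elements, or on any distributive lattice of such subsets. Under bandit feedback, we give a polynomial-time algorithm whose expected regret over $T$ rounds is $O(n^{5/4}(\log n)^{3/4}\sqrt T)$ against an oblivious adversary, and $O(n^{3/2}\sqrt{T\log n})$ against an adaptive one. Neither bound contains a logarithm of $T$. Under full information, we determine the minimax regret on every distributive lattice up to a constant, and attain it in polynomial time.

**Keywords:** submodular minimization, bandit feedback, regret, distributive lattices

## 1. Introduction

A learner who commits to each decision before seeing its cost is judged by its *regret*, the excess of its total cost over that of the best fixed decision. When the decisions are subsets of an $n$-element set, generic algorithms take exponential time. If only the cost of the chosen subset is revealed, their regret is exponential in $n$ as well.

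Hazan and Kale (2012) showed that submodularity removes both obstacles. Their efficient algorithms have regret $O(\sqrt{nT})$ with full information and $O(nT^{2/3})$ with bandit feedback. They asked whether an efficient bandit algorithm can achieve regret $O(\sqrt T)$.

Later progress came from applying bandit convex optimization to the Lovász extension. This gives regret $n^{3/2}\sqrt T$ times logarithmic factors in $T$, and some such factor is unavoidable for general convex costs.

We answer the question with no logarithm of $T$. Against an oblivious adversary, we also lower the exponent of $n$ from $3/2$ to $5/4$. To our knowledge, no bound of the form $\mathrm{poly}(n)\sqrt T$ was known, even for inefficient algorithms.

Our algorithm keeps a correlation matrix of the elements. The matrix defines a metric, and the algorithm explores with perturbations that are Lipschitz in this metric. The resulting loss estimates are biased on an event of small probability. Making that probability polynomially small in $T$ would cost logarithms of $T$. Instead, we use submodularity to bound the bias by a measure of curvature that can be estimated and subtracted. A probability polynomially small in $n$ then suffices.

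Hazan and Kale also noted that they could not extend their optimal full information algorithm to distributive lattices, where their guarantee is $O(n\sqrt T)$. We show that the right rate on a lattice $\mathcal L$ is $\sqrt{T\log|\mathcal L|}$. Here $\log|\mathcal L|$ is at most $n$ and can be as small as $\log(n+1)$.

### 1.1 Related Work

Bubeck et al. (2017) gave the first efficient algorithm for convex bandits with regret $\mathrm{poly}(n,\log T)\sqrt T$. For the reduction from submodular costs, see Fokkema et al. (2024) and Lattimore (2026). Bakhtiari et al. (2026) reached $\tilde O(n^{3/2}\sqrt T)$. He and Zhang (2026) sharpened this to $O(n^{3/2}\sqrt T\log^{3/2}(nT))$, and to $O(\sqrt T\log T)$ for fixed $n$. They also report a result of Gao and Gao (2026) that adversarial convex bandits have minimax regret $\Theta(\sqrt{T\log T})$ already on an interval. Ito (2022) proved gap-dependent bounds for submodular costs.

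With full information, exponential weights over $\mathcal L$ has the regret of Theorem 1 below, but enumerates $\mathcal L$ (Cesa-Bianchi and Lugosi, 2006). Sakaue and Yoshida (2026) prove upper and lower small-loss bounds for submodular costs in random order, and Sakaue (2026) studies small-loss bounds for convex costs. The contribution of Theorem 1 is to obtain the dependence on $\log|\mathcal L|$ in polynomial time.

## 2. Preliminaries and Problem Statement

### 2.1 Submodular Functions

Let $n\ge2$, and let $\preceq$ be a known partial order on $[n]$. The decision space $\mathcal L$ consists of its up-sets, the sets $S$ for which $i\in S$ and $i\preceq j$ imply $j\in S$. Every finite distributive lattice has such a representation. If no two elements are comparable, then $\mathcal L=2^{[n]}$.

A function $f:\mathcal L\to\mathbb R$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\in\mathcal L$. It can be minimized in polynomial time from a value oracle (Grötschel et al., 1988).

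### 2.2 Online Submodular Minimization

In round $t$, the adversary fixes a submodular $f_t:\mathcal L\to[-M,M]$. The learner then draws $S_t\in\mathcal L$ and pays $f_t(S_t)$. With *full information* it receives a value oracle for $f_t$, and in the *bandit setting* it sees only $f_t(S_t)$. Put
$$\mathrm{OPT}=\min_{S\in\mathcal L}\sum_{t=1}^Tf_t(S),\qquad \mathrm{Regret}_T=\sum_{t=1}^Tf_t(S_t)-\mathrm{OPT}.$$

An *oblivious* adversary fixes all costs in advance, and an *adaptive* one may react to earlier rounds. We write $\mathbf E_t$ for expectation given the past and $f_t$. An algorithm is *efficient* if a round takes $\mathrm{poly}(n,T)$ arithmetic operations, random draws and oracle calls. We assume $T$ is known. For the bounds in expectation, doubling removes this assumption and makes round $t$ cost $\mathrm{poly}(n,t)$.

### 2.3 Statement of Main Results

Let $H=\log|\mathcal L|$.

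**Theorem 1** *With full information and costs in $[0,1]$, an efficient algorithm achieves*
$$\mathbf E[\mathrm{Regret}_T]=O\big(\mathbf E\sqrt{H\cdot\mathrm{OPT}}+H\big)$$
*against adaptive adversaries. Hence, for costs in $[-M,M]$, the expected regret is $O(M\sqrt{HT})$.*

**Theorem 2** *For every $\mathcal L$ and every algorithm, some sequence of costs in $[0,1]$ forces expected regret $\Omega(\min\{T,\sqrt{HT}\})$. For $0\le B\le T-\lceil H\rceil$, some sequence with $\mathrm{OPT}\le B$ forces $\Omega(\sqrt{HB}+H)$.*

The next theorem is our main result. By Theorem 2, its dependence on $T$ is optimal.

**Theorem 3** *In the bandit setting there are efficient algorithms with the following guarantees, for any given $\varepsilon\in(0,1/2)$.*

*(a) Against an oblivious adversary,*
$$\mathbf E[\mathrm{Regret}_T]=O\big(Mn^{5/4}(\log n)^{3/4}\sqrt T\big).$$
*Regret $O\big(Mn^{5/4}(\log n)^{1/4}\sqrt{T\log(n/\varepsilon)}\big)$ is achievable with probability $1-\varepsilon$.*

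*(b) Against an adaptive adversary,*
$$\mathbf E[\mathrm{Regret}_T]=O\big(Mn^{3/2}\sqrt{T\log n}\big).$$
*Regret $O\big(Mn\sqrt{T(n\log n+\log(1/\varepsilon))}\big)$ is achievable with probability $1-\varepsilon$.*

### 2.4 The Lovász Extension

We use a homogeneous form of the extension. Adjoin a least element $\hat0$ and a greatest element $\hat1$ to $[n]$, obtaining a set $V$ of size $d=n+2$. For $S\in\mathcal L$, let $y^S\in\{\pm1\}^V$ equal $+1$ exactly on $S^+=S\cup\{\hat1\}$. Write $b_{ij}=e_i-e_j$, and let $\chi_C$ be the indicator vector of $C$.

On the cone $\mathcal C=\{X\in\mathbb R^V: X_i\le X_j\text{ whenever }i\preceq j\}$, define
$$G_A(X)=\tfrac12\Big(\min_{i\in A^+}X_i-\max_{j\notin A^+}X_j\Big),\qquad \mu_X(A)=\max\{G_A(X),0\},$$
$$\hat f(X)=\sum_{A\in\mathcal L}\mu_X(A)f(A)=\frac12\int_{X_{\hat0}}^{X_{\hat1}}f(\{i\in[n]:X_i>\tau\})\,d\tau .$$
The measure $\mu_X$ has total mass $(X_{\hat1}-X_{\hat0})/2$.

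Sort $V$ as $i_0=\hat1,i_1,\dots,i_{n+1}=\hat0$ by decreasing $X$, breaking ties so that each $A_r=\{i_1,\dots,i_r\}$ lies in $\mathcal L$. Let $v_{A_r}(X)=\frac12b_{i_ri_{r+1}}$ for $0\le r\le n$, and let $v_A(X)=0$ for all other $A$. If the coordinates of $X$ are distinct, then $v_A(X)$ is the gradient of $X\mapsto\mu_X(A)$. Put $g(X)=\sum_Af(A)v_A(X)$.

The following facts are standard. Here $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Proposition 4** *Let $f$ be submodular and $X,X'\in\mathcal C$.*

1. *$\langle g(X),X'\rangle\le\hat f(X')$, with equality for $X'=X$. Thus $\hat f$ is convex with subgradient $g(X)$, and $\langle g(X),y^S\rangle\le f(S)$.*
2. *$\hat f$ is unchanged by adding a constant vector, and $\hat f(X\vee X')+\hat f(X\wedge X')\le\hat f(X)+\hat f(X')$.*
3. *$\|\mu_X-\mu_{X'}\|_1\le\|X-X'\|_1$.*

**Proof** We have $\langle g(X),y^S\rangle=f(\emptyset)+\sum_{r:i_r\in S}(f(A_r)-f(A_{r-1}))$. Each summand is at most $f(S\cap A_r)-f(S\cap A_{r-1})$, so the total is at most $f(S)$. Equality holds when $S$ is one of the $A_r$. Part 1 follows because $X'-\sum_A\mu_{X'}(A)y^A$ is a constant vector and $g(X)$ sums to zero.

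For part 2, invariance is immediate. Extending the integral to a fixed large interval changes $\hat f$ by an affine function, and submodularity then applies at each $\tau$.

For part 3, the level sets of $X$ and $X'$ differ on thresholds of total length at most $\|X-X'\|_1$. ∎

## 3. The Full Information Setting

### 3.1 A Combinatorial Algorithm

By Dilworth's theorem, $[n]$ can be partitioned in polynomial time into chains $C_1,\dots,C_w$, where $w$ is the size of a largest antichain. Distinct subsets of an antichain generate distinct up-sets, so $2^w\le|\mathcal L|$.

We follow the perturbed leader (Kalai and Vempala, 2005), with a low-dimensional perturbation of the kind used by Hazan and Jaakkola (2012).

> **Algorithm 1** Perturbed Leader on Chains (parameter $\eta\le1/4$)
>
> In each round $t$:
> 1. Draw independent standard exponentials $E_{j,m}$ for $1\le j\le w$ and $0\le m\le|C_j|$. Let $\Pi(S)=\sum_jE_{j,|S\cap C_j|}$.
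> 2. Play the minimizer $S_t$ of $\eta\sum_{s<t}f_s(S)-\Pi(S)$ over $\mathcal L$.

The traces of up-sets on a chain are nested, so $\Pi$ is modular and step 2 is a submodular minimization. The minimizer is almost surely unique.

**Lemma 5** *Fix costs in $[0,1]$, and compute $S_t$ and $S_{t+1}$ with the same $\Pi$. Then $\mathbf Ef_t(S_{t+1})\ge(1-2\eta)\mathbf Ef_t(S_t)$.*

**Proof** Fix $S$ and $j$, and condition on all the exponentials except $E=E_{j,|S\cap C_j|}$. Comparisons of $S$ with sets that agree with it on $C_j$ do not involve $E$. Its margin over the best of the other sets is $E-a$ for a constant $a$. Hence, up to a null set, the event $S_t=S$ is either empty or equal to $\{E>a\}$.

If $S_t=S$ and $S_{t+1}$ differs from $S$ on $C_j$, the margin is at most $\eta$. Since $\Pr[E\le a+\eta\mid E>a]\le\eta$, every element $i$ satisfies
$$\Pr[i\in S_{t+1}\triangle S\mid S_t=S]\le\eta .$$
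Therefore $X=\mathbf E[y^{S_{t+1}}\mid S_t=S]$ has $\mu_X(S)\ge1-2\eta$. As in the sampling lemma of Buchbinder et al. (2014), convexity and nonnegativity give
$$\mathbf E[f_t(S_{t+1})\mid S_t=S]\ge\hat f_t(X)\ge(1-2\eta)f_t(S).\qquad∎$$

**Proof of Theorem 1** Fix a cost sequence and use one $\Pi$ throughout. The be-the-leader lemma (Hazan and Kale, 2012, Lemma 21) gives $\sum_tf_t(S_{t+1})\le\mathrm{OPT}+\max_S\Pi(S)/\eta$. Moreover,
$$\mathbf E\max_S\Pi(S)\le2\log\sum_S\mathbf Ee^{\Pi(S)/2}=2\log(2^w|\mathcal L|)\le4H.$$
Together with Lemma 5, this yields
$$\sum_t\mathbf E_tf_t(S_t)-\mathrm{OPT}\le4\eta\,\mathrm{OPT}+8H/\eta .$$
With fresh perturbations, the conditional law of $S_t$ depends only on $f_1,\dots,f_{t-1}$. So this inequality also holds for every sequence that an adaptive adversary produces.

Now restart the algorithm in epochs $j=0,1,\dots$, using $\eta=2^{-j}/4$. End epoch $j$ once its own optimum exceeds $4^jH$. That epoch contributes $O(2^jH)$. The optima of the epochs sum to at most $\mathrm{OPT}$, so epoch $j\ge1$ begins only if $4^{j-1}H\le\mathrm{OPT}$. Summing over epochs proves the first bound. Rescaling the costs, and using the trivial bound when $T<H$, gives the second. ∎

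### 3.2 Lower Bound on Regret

Linial and Saks (1985) proved that every nonempty finite poset has an element that lies in a fraction between $\delta_0$ and $1-\delta_0$ of its ideals, where $\delta_0=(3-\log_25)/4>1/6$. By complementation, the same holds for up-sets. We combine this with the phase construction of Ben-David et al. (2009).

**Proof of Theorem 2** Maintain a family of surviving sets, initially $\mathcal L$. In each phase, take a Linial–Saks element $i$ of the family. For $m$ rounds, let a fair coin choose between the modular costs $\mathbf 1[i\in S]$ and $\mathbf 1[i\notin S]$. Then keep either the survivors containing $i$ or those omitting it, whichever paid less in the phase.

The new family is isomorphic to the up-sets of a subposet, and its size is at least a sixth of the old one. So $k=\lceil\log_6|\mathcal L|\rceil$ phases are possible. Any remaining rounds have zero cost.

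The learner pays $m/2$ per phase in expectation. By Khintchine's inequality, a final survivor pays at most $m/2-\sqrt{m/8}$ per phase in expectation. The expected regret is thus at least $k\sqrt{m/8}$, while $\mathrm{OPT}\le k(m-1)$ always.

For the first claim take $m=\lfloor T/k\rfloor$, or use $T$ phases of length one if $T<k$. For the second take $m=\lfloor B/k\rfloor+1$. ∎

## 4. The Bandit Setting

Rescale so that $M=1$. Fix a parameter $\kappa\in[\log d,d]$. Part (a) of Theorem 3 uses $\kappa=\log d$, and part (b) uses $\kappa=d$.

Let $\delta=d^{-c}$ for a sufficiently large absolute constant $c$. In this section, $\mathrm{poly}(d)$ denotes a power of $d$ whose exponent does not depend on $c$. We may therefore assume $\delta\cdot\mathrm{poly}(d)\le1$ at each of the finitely many places where this is needed.

### 4.1 A Semidefinite Relaxation

We use the standard cut relaxation with triangle inequalities (see Arora et al., 2009). For a symmetric $V\times V$ matrix $Y$, write
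$$x=Ye_{\hat1},\qquad \rho_{ij}=1-Y_{ij},\qquad s_{ijk}=\rho_{ij}+\rho_{jk}-\rho_{ik}.$$
Let $\mathcal K$ be the set of positive semidefinite $Y$ with unit diagonal such that $x_{\hat0}=-1$, all *slacks* $s_{ijk}$ are nonnegative, and $x_j-x_i=\rho_{ij}$ whenever $i\preceq j$. It contains $Z^S=y^S(y^S)^{\mathsf T}$ for every $S\in\mathcal L$.

Our regularizer is
$$R(Y)=-\log\det(Y+\delta^{10}I)-d^{-2}\sum_{i,j,k}\sqrt{s_{ijk}(Y)},$$
where slacks that vanish on all of $\mathcal K$ are omitted. The first term is a shifted log-determinant, as in Christiano (2014). The second is the square-root potential of Audibert and Bubeck (2009). Unlike a barrier, $R$ is bounded on $\mathcal K$: its range is $O(d\log d)$.

Call $Y\in\mathcal K$ *regular* if all slacks appearing in $R$ are positive. A minimizer over $\mathcal K$ of $R$ plus a linear function is regular, because the square root has infinite slope at zero. Any two elements of $V$ are separated by some $S^+$, and $s_{iji}=2\rho_{ij}$. So $\rho$ is a metric when $Y$ is regular.

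**We fix a regular $Y$ until Section 4.4.** Call $u\in\mathbb R^V$ *$\lambda$-Lipschitz* if $|u_i-u_j|\le\lambda\rho_{ij}$ for all $i,j$, and let $\mathrm{Lip}(u)$ be the least such $\lambda$. Write $\rho_l$ for the $l$th column of $\rho$. Since $Ye_l=\mathbf 1-\rho_l$, we have $\mathrm{Lip}(Y\xi)\le\|\xi\|_1$. By the order constraints, $x+u\in\mathcal C$ whenever $u$ is 1-Lipschitz.

Let $L=\sum_{\{i,j\}}b_{ij}b_{ij}^{\mathsf T}/\rho_{ij}$, where the sum is over pairs of distinct elements. Let $L^\dagger$ be its pseudoinverse, and put $N=\delta^2L^\dagger$.

**Lemma 6** *$\|L^\dagger b_{ij}\|_\infty\le\rho_{ij}$. Consequently $\mathrm{Lip}(N\zeta)\le\delta^2\|\zeta\|_1$, and all entries of $N$ lie in $[-1,1]$.*

**Proof** The vector $\phi=L^\dagger b_{ij}$ sums to zero and satisfies $L\phi=b_{ij}$. At a maximum of $\phi$ the vector $L\phi$ is positive, and at a minimum it is negative. So the maximum is at $i$ and the minimum is at $j$. Thus $\|\phi\|_\infty\le\phi_i-\phi_j$. Finally, $\phi_i-\phi_j=\phi^{\mathsf T}L\phi\ge(\phi_i-\phi_j)^2/\rho_{ij}$.

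The Lipschitz bound follows by symmetry of $N$. Each column of $N$ is then $\delta^2$-Lipschitz and sums to zero, which bounds its entries. ∎

Let $Q=Y+\kappa I-(\kappa-1)e_{\hat1}e_{\hat1}^{\mathsf T}$, and write $\|w\|_Q=\sqrt{w^{\mathsf T}Qw}$. Then $Q\succeq Y+I$, $\|e_{\hat1}\|_Q=\sqrt2$, and $\|e_i\|_Q\le\sqrt{2\kappa}$ for all $i$. For a matrix $U$ with rows $U_i$, define
$$\alpha(U)=\sum_i\|U_i\|_Q,\qquad \beta(U)=\max_i\max\{\|(YU)_i\|_Q,\ \|(NU)_i\|_Q\}.$$
These seminorms satisfy
$$\beta(U)\le\alpha(U),\qquad \alpha(b_{ij}w^{\mathsf T})=2\|w\|_Q,\qquad\beta(b_{ij}w^{\mathsf T})\le\rho_{ij}\|w\|_Q.\tag{1}$$
The product $\alpha\beta$ will play the role of a squared local norm.

**Lemma 7** *Let $Z\in\mathcal K$, and let $D=D(Z,Y)$ be the Bregman divergence of $R$. If every column of $U$ sums to zero, then*
$$|\langle U,Z-Y\rangle|\le5\sqrt{\alpha(U)\beta(U)D}+5\alpha(U)D.$$

**Proof** Put $\Delta=Z-Y$, and abbreviate $\alpha=\alpha(U)$ and $\beta=\beta(U)$. Every term of $R$ is convex, so $D$ is at least the divergence of any one term.

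*Case 1: $\beta\ge\delta^{10}\alpha$.* Let $P=Y+\delta^{10}I$. Let $\lambda_a$ be the eigenvalues of $P^{-1/2}\Delta P^{-1/2}$, and let $\omega$ be its Frobenius norm. Then
$$D\ge\sum_a(\lambda_a-\log(1+\lambda_a))\ge\frac{\omega^2}{2(1+\omega)},$$
so $\omega\le\sqrt{2D}+2D$. Since $P\preceq Q$,
$$\|P^{1/2}UP^{1/2}\|_F^2\le\operatorname{tr}(PUQU^{\mathsf T})\le\alpha\beta+\delta^{10}\alpha^2\le2\alpha\beta .$$
Cauchy–Schwarz and $\beta\le\alpha$ finish this case.

*Case 2: $\beta<\delta^{10}\alpha$.* Suppose a slack in $R$ equals $s$ at $Y$ and $s'$ at $Z$. Then $D\ge d^{-2}(\sqrt{s'}-\sqrt s)^2/(2\sqrt s)$, which gives
$$|s'-s|\le2\sqrt2\,d\,s^{3/4}\sqrt D+2d^2s^{1/2}D .$$
We have $s_{ijk}+s_{jik}=2\rho_{ij}$ and $s_{ijk}-s_{jik}=2(Y_{ik}-Y_{jk})$. Therefore
$$\|\Delta b_{ij}\|_2\le\mathrm{poly}(d)\big(\rho_{ij}^{3/4}\sqrt D+\rho_{ij}^{1/2}D\big).\tag{2}$$

Since the columns of $U$ sum to zero, $U=LL^\dagger U=\sum_{\{i,j\}}b_{ij}F_{ij}$, with row vectors $F_{ij}=b_{ij}^{\mathsf T}L^\dagger U/\rho_{ij}$. Lemma 6 and the definition of $\beta$ give
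$$\|F_{ij}\|_2\le\|F_{ij}\|_Q\le\min\{\alpha,\ 2\beta/(\delta^2\rho_{ij})\}.$$
Taking weighted geometric means of the two bounds,
$$\|F_{ij}\|_2\,\rho_{ij}^{3/4}\le\alpha^{1/4}(2\beta/\delta^2)^{3/4}\le2\delta\sqrt{\alpha\beta},\qquad \|F_{ij}\|_2\,\rho_{ij}^{1/2}\le\sqrt{2\alpha\beta}/\delta\le2\delta^4\alpha .$$
Combining these with (2) and summing over pairs yields $|\langle U,\Delta\rangle|\le\delta\,\mathrm{poly}(d)(\sqrt{\alpha\beta D}+\alpha D)$. ∎

### 4.2 Curvature of the Lovász Extension

For a submodular $f$, let $h(u)=\hat f(x+u)$ on the 1-Lipschitz vectors. This domain is closed under $\vee$, $\wedge$, negation and adding constants. Both $h$ and its reflection $u\mapsto h(-u)$ are convex, submodular and unchanged by adding constants.

The next lemma shows that $d$ second differences control the curvature on a whole Lipschitz ball. For a metric $m$ on $V$ with columns $m_l$, put
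$$J_h(a,m)=\sum_{l\in V}\big(h(a+m_l)+h(a-m_l)-2h(a)\big).$$

**Lemma 8** *Let $\mathrm{Lip}(a)\le1/2$, let $m\le\rho/2$ be a metric, and let $g^0$ be a subgradient of $h$ at $a$. If $|u_i-u_j|\le m_{ij}$ for all $i,j$, then*
$$0\le h(a+u)-h(a)-\langle g^0,u\rangle\le J_h(a,m).$$
*The same holds for the reflection of $h$.*

**Proof** Call the middle expression $\varphi(u)$. It is nonnegative, submodular and unchanged by adding constants. Hence $\varphi(u\vee u')\le\varphi(u)+\varphi(u')$. McShane's (1934) formula states that $u=\bigvee_l(u_l\mathbf 1-m_l)$. Therefore
$$\varphi(u)\le\sum_l\varphi(-m_l)\le\sum_l\big(\varphi(m_l)+\varphi(-m_l)\big)=J_h(a,m).\qquad∎$$

Write $J=J_h(0,\rho/2)$. The lemma gives
$$0\le h(u)-h(0)-\langle g(x),u\rangle\le J\qquad\text{whenever }\mathrm{Lip}(u)\le1/2.\tag{3}$$

The metric $\rho$ can have many scales, so we also need a local version of (3). Run single-linkage clustering on $V$, starting from singletons that represent themselves. Each step merges two nearest clusters $C,C'$, with representatives $k,k'$, and keeps $k'$ as the representative. Record $C$, its distance $r_C$ from $C'$, and $b_C=b_{kk'}$.

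A recorded cluster $C$ is at distance $r_C$ from its complement, and $C\cup C'$ has diameter at most $dr_C$. Following the successive representatives of an element shows that, for every $y\in\mathbb R^V$,
$$y=\sum_C\langle b_C,y\rangle\chi_C+\text{a constant vector}.\tag{4}$$

**Lemma 9** *From $Y$ alone one can compute signed measures $\psi_C$ and a probability measure $\bar\mu$ on $\mathcal L$, with supports of size $\mathrm{poly}(d)$, that have the following properties. For every submodular $f$, writing $\Psi_C=\sum_A\psi_C(A)f(A)$:*

1. *$\langle g(x+u)-g(x+u'),\chi_C\rangle\le\Psi_C$ for all $\frac18$-Lipschitz $u,u'$. In particular, $\Psi_C\ge0$.*
2. *$r_C\Psi_C\le\mathrm{poly}(d)J$ and $\sum_A\bar\mu(A)f(A)\le\hat f(x)+J$.*
3. *$\|\psi_C\|_1\le\mathrm{poly}(d)$, and $r_C|\psi_C(A)|\le\mathrm{poly}(d)\bar\mu(A)$ for all $A$.*

**Proof** Fix $C$, with representative $k$ and $r=r_C$. Put $a=-\rho_k/8$, $\tau=r/8$ and $m=\frac38\min\{\rho,dr\}$. Define
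$$\Theta(h)=h(a+\tau\chi_C)-h(a)+J_h(a,m),\qquad \Psi_C=\frac{\Theta(h)+\Theta(h(-\,\cdot))}{\tau}.$$
Expanding each value $h(u)$ as $\sum_A\mu_{x+u}(A)f(A)$ defines $\psi_C$.

The arguments of $h$ that occur are $a$, $a+\tau\chi_C$, the vectors $a\pm m_l$, and the negatives of all these. They are $\frac12$-Lipschitz, because $\tau\chi_C$ is $\frac18$-Lipschitz. Let $\bar\mu$ be the average of $\mu_{x+u}$ over these arguments $u$ and over all $C$. The arguments average to zero, so $\bar\mu$ has mass one.

*Part 1.* Let $u$ be $\frac18$-Lipschitz. After adding a constant we may assume $u_k=0$. Then $u-a$ is nonnegative, $\frac14$-Lipschitz, and at most $dr/4$ on $C$.

Let $\tilde u=\min\{u-a,dr/4\}$. Then $a+\tilde u\le u$, with equality on $C$. Also, $\tilde u+\tau\chi_C$ is $\frac38$-Lipschitz with values in $[0,3dr/8]$, so Lemma 8 applies to it. For a subgradient $g^0$ of $h$ at $a$,
$$\begin{aligned}\tau\langle g(x+u),\chi_C\rangle&\le h(u+\tau\chi_C)-h(u)&&\text{(convexity)}\\&\le h(a+\tilde u+\tau\chi_C)-h(a+\tilde u)&&\text{(submodularity)}\\&\le\tau\langle g^0,\chi_C\rangle+J_h(a,m)&&\text{(Lemma 8)}\\&\le\Theta(h)&&\text{(convexity).}\end{aligned}$$
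The same argument for the reflection gives $-\tau\langle g(x+u'),\chi_C\rangle\le\Theta(h(-\,\cdot))$. Add the two inequalities.

*Part 2.* The quantity $\tau\Psi_C$ is a linear combination of values of $h$, with coefficients of total absolute value $O(d)$. This combination vanishes on affine functions, so (3) bounds it by $O(d)J$. The claim about $\bar\mu$ follows by averaging (3).

*Part 3.* The measure $\tau\psi_C$ is a sum of $O(d)$ differences $\mu_{x+u}-\mu_{x+u'}$, where $u,u'$ are among the listed arguments and $\|u-u'\|_\infty\le dr$. Proposition 4(3) gives the first bound. The second holds because each such $\mu_{x+u}$ is at most $\mathrm{poly}(d)\bar\mu$. ∎

### 4.3 The Loss Estimator

As in Bubeck et al. (2017), we estimate a surrogate that lies below the true cost. Ours is a linear function on $\mathcal K$. It is built from a large random perturbation, a few fixed perturbations, and the correction supplied by Lemma 9.

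**The random perturbation.** Let $\nu_0$ be the density of $z=(\xi,\zeta)\in\mathbb R^V\times\mathbb R^V$ with independent Laplace coordinates of scale $\sigma=1/(2c'\sqrt{d\kappa})$. Here $c'$ is a constant that is sufficiently large in terms of $c$. Define
$$\|z\|_\circ=\max\{32\,\mathrm{Lip}(Y\xi),\ \|\xi\|_Q,\ \|\zeta\|_2\},\qquad \pi(z)=\min\{1,\max\{0,2-\|z\|_\circ\}\}.$$
Let $\nu$ be the density proportional to $\pi^2\nu_0$. It is symmetric, log-concave, Lipschitz continuous and compactly supported. For $z\sim\nu$, put
$$w=e_{\hat1}+\xi,\qquad X=Yw+N\zeta .$$

**Lemma 10** *Always $\|w\|_Q\le4$, $\mathrm{Lip}(N\zeta)\le2\sqrt d\,\delta^2$ and $\mathrm{Lip}(X-x)\le1/8$. Moreover,*
$$\mathbf E\max\{0,-\langle w,y^S\rangle\}\le\delta^2\quad\text{for all }S\in\mathcal L,\qquad \mathbf E\|\nabla\log\nu(z)\|_\infty^2=O(d\kappa).$$

**Proof** The first three claims follow from $\|z\|_\circ\le2$ and Lemma 6.

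Let $a\in[-1,1]^V$ and $\lambda=c'\log d$. Then $\lambda\sigma\le1/2$, so under $\nu_0$ we have $\mathbf Ee^{\lambda\langle a,\xi\rangle}\le e^{2d\lambda^2\sigma^2}\le\sqrt d$. Hence
$$\Pr\nolimits_{\nu_0}[|\langle a,\xi\rangle|>1/32]\le2d^{1/2-c'/32}\le\delta^3.\tag{5}$$
Apply (5) to all the vectors $Yb_{ij}/\rho_{ij}$, and apply Markov's inequality using $\mathbf E_{\nu_0}[\|\xi\|_Q^2+\|\zeta\|_2^2]\le6d\kappa\sigma^2$. This shows that $\|z\|_\circ\le1$ with $\nu_0$-probability at least $1/2$. So $\nu\le2\pi^2\nu_0$.

By (5), the quantity $\langle w,y^S\rangle=1+\langle\xi,y^S\rangle$ is negative with $\nu$-probability at most $2\delta^3$. It is always at least $-2\sqrt d$. This proves the first displayed bound.

For the second, $\|\nabla\log\nu\|_\infty\le1/\sigma+2\|\nabla\pi\|_\infty/\pi$ almost everywhere on the support. Here $\|\nabla\pi\|_\infty\le32\sqrt\kappa$ and $\mathbf E_\nu\pi^{-2}\le2$. ∎

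The coefficient of $\xi_i$ in $X_i-X_j$ is $\rho_{ij}>0$, so the coordinates of $X$ are almost surely distinct. Let $\Omega_A$ be the event $G_A(X)>0$, and let $P_A$ be its probability. Almost surely exactly $n+1$ of these events occur.

**The fixed perturbations.** For $\xi^0\in[-\frac1{2d},\frac1{2d}]^V$, let $\mathcal W$ be the list of the $4d$ vectors $e_{\hat1}\pm\frac12e_l\pm\xi^0$ with $l\in V$. Their average is $e_{\hat1}$. Each $w'\in\mathcal W$ satisfies $\langle w',y^S\rangle\ge0$ and $\mathrm{Lip}(Yw'-x)\le1$. Choose $\xi^0$ so that
$$|\langle b_{ij},Yw'\rangle|\ge d^{-6}\rho_{ij}\qquad\text{for all }w'\in\mathcal W\text{ and }i\ne j.\tag{6}$$
For a uniformly random $\xi^0$, each of these at most $2d^3$ conditions fails with probability at most $2d^{-5}$. So a random choice succeeds with probability at least $1/2$.

**Outcomes.** An *outcome* $o$ consists of a set $A_o$ to play, a probability $p_o$ and a matrix $U_o$. For every $A\in\mathcal L$ there are the following outcomes with $A_o=A$.

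| Type | $p_o$ | $U_o$ |
|---|---|---|
| 1 | $\frac{1-\delta}2\,\mathbf E\mu_X(A)$ | $(1-\delta)\,\mathbf E[v_A(X)w^{\mathsf T}]$ |
| 2, one for each $w'\in\mathcal W$ | $\frac{\delta}{8d}\,\mu_{Yw'}(A)$ | $\frac\delta{4d}\,v_A(Yw')w'^{\mathsf T}$ |
| 3 | $\delta^2\bar\mu(A)$ | $-\delta^2\sum_C\psi_C(A)b_Cb_C^{\mathsf T}$ |
| 4 | $(\frac12-\delta^2)\mu_x(A)$ | $0$ |

The mass of $\mu_X$ is linear in $X$, and each family of points has mean $x$. So the $p_o$ sum to one. Every $U_o$ has zero column sums. Outcomes with $p_o=0$ have $U_o=0$ and are discarded.

The next lemma holds with no error term. This is why no logarithm of $T$ appears in the regret.

**Lemma 11** *For every submodular $f$, the matrix $W=\sum_of(A_o)U_o$ satisfies*
$$\langle W,Z^S\rangle\le f(S)\quad\text{for all }S\in\mathcal L,\qquad\qquad\sum_op_of(A_o)\le\langle W,Y\rangle .$$

**Proof** By construction,
$$W=(1-\delta)\mathbf E[g(X)w^{\mathsf T}]+\frac\delta{4d}\sum_{w'\in\mathcal W}g(Yw')w'^{\mathsf T}-\delta^2\sum_C\Psi_Cb_Cb_C^{\mathsf T}.\tag{7}$$

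*First inequality.* Let $y=y^S$. Let $m^+$ and $m^-$ be the largest and smallest values of $\langle g(x+u),y\rangle$ over $\frac18$-Lipschitz $u$. Then $m^+\le f(S)$. Since $\langle b_C,y\rangle\in\{0,\pm2\}$, equation (4) and Lemma 9(1) give
$$m^+-m^-\le\sum_C\Psi_C\langle b_C,y\rangle^2 .$$
The weight $\langle w,y\rangle$ has mean one, and by Lemma 10 its negative part has mean at most $\delta^2$. Hence
$$\mathbf E[\langle g(X),y\rangle\langle w,y\rangle]\le m^++\delta^2(m^+-m^-)\le f(S)+\delta^2\sum_C\Psi_C\langle b_C,y\rangle^2 .$$
The third term of (7) cancels the excess. The second term contributes at most $\delta f(S)$, since the weights $\langle w',y\rangle$ are nonnegative and average to one.

*Second inequality.* Put
$$\mathcal E_1=\mathbf E\hat f(X)-\hat f(x),\qquad\mathcal E_2=\frac1{4d}\sum_{w'\in\mathcal W}\hat f(Yw')-\hat f(x).$$
Jensen's inequality gives $\mathcal E_1\ge0$. Applying it to the sign of $\xi^0$, and using $Ye_l=\mathbf 1-\rho_l$, gives $\mathcal E_2\ge J/(2d)$. By Lemma 9(2),
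$$\sum_op_of(A_o)\le\hat f(x)+\tfrac{1-\delta}2\mathcal E_1+\tfrac\delta2\mathcal E_2+\delta^2J.$$
On the other hand, $Yw=X-N\zeta$, so (7) gives
$$\langle W,Y\rangle=\hat f(x)+(1-\delta)\mathcal E_1+\delta\mathcal E_2-(1-\delta)\mathbf E\langle g(X),N\zeta\rangle-\delta^2\sum_C\Psi_C\,b_C^{\mathsf T}Yb_C .$$

We bound the last two terms. Since $b_C^{\mathsf T}Yb_C\le2dr_C$, the sum over $C$ is at most $\mathrm{poly}(d)J$ by Lemma 9(2). For any $\frac18$-Lipschitz $u$, convexity and (3) give
$$\langle g(X)-g(x),u\rangle\le\hat f(X+u)-\hat f(X)-\langle g(x),u\rangle\le J .$$
As $\mathbf E\zeta=0$, rescaling $N\zeta$ with Lemma 10 yields $\mathbf E\langle g(X),N\zeta\rangle\le16\sqrt d\,\delta^2J$. Altogether,
$$\langle W,Y\rangle-\sum_op_of(A_o)\ge\Big(\frac\delta{4d}-\delta^2\,\mathrm{poly}(d)\Big)J\ge0.\qquad∎$$

**Lemma 12** *We have $\sum_o\alpha(U_o)\beta(U_o)/p_o=O(d^{3/2}\sqrt\kappa)$. There is also a distribution $p'$ on outcomes with $\alpha(U_o)\le8d\,p'_o$ for all $o$.*

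**Proof** Consider types 2 and 3 first. By (1), (6) and Lemma 9(3), each such outcome has $\beta(U_o)\le\mathrm{poly}(d)p_o$. Their values $\alpha(U_o)$ sum to at most $\delta\,\mathrm{poly}(d)\le1$. So these outcomes contribute at most $\delta\,\mathrm{poly}(d)\le 1$ to the sum in the lemma.

Now let $o$ have type 1 and set $A$, and write $\mu=\mu_X(A)$. Lemma 10 gives $\alpha(U_o)\le4P_A$.

To bound $\beta(U_o)$, observe that $\nabla_\xi\mu=Yv_A(X)$ and $\nabla_\zeta\mu=Nv_A(X)$. So every row of $YU_o$ or $NU_o$ is, for some coordinate $z_k$ of $z$, equal to $1-\delta$ times
$$\mathbf E[(\partial_k\mu)\,w]=-\mathbf E\big[\mu\,(w\,\partial_k\log\nu+\partial_kw)\big].$$
The integration by parts is valid because $\mu$ and $\nu$ are Lipschitz continuous and $\nu$ has compact support. Put $\Lambda=4\|\nabla\log\nu\|_\infty+\sqrt{2\kappa}$. We obtain
$$\beta(U_o)/p_o\le2\,\mathbf E[\mu\Lambda]/\mathbf E\mu .$$

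The function $G_A(X)$ is concave in $z$, and $\nu$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F(r)=\Pr[G_A(X)>r]$ is log-concave. Hence $F(0)F(r+r')\le F(r)F(r')$ for $r,r'\ge0$. Integrating over $r$ and $r'$ gives
$$P_A\,\mathbf E\mu^2\le2(\mathbf E\mu)^2 .$$
Applying Cauchy–Schwarz to $\mathbf E[\mu\Lambda]$ now yields
$$\frac{\alpha(U_o)\beta(U_o)}{p_o}\le8\sqrt{2P_A\,\mathbf E[\mathbf 1_{\Omega_A}\Lambda^2]}.$$
Sum over $A$, apply Cauchy–Schwarz again, and use $\sum_A\mathbf 1_{\Omega_A}=n+1$. The total is at most $8\sqrt2(n+1)\sqrt{\mathbf E\Lambda^2}$, which is $O(d^{3/2}\sqrt\kappa)$ by Lemma 10.

Finally, let $p'$ give mass $P_A/(2n+2)$ to the type 1 outcome with set $A$. Divide the remaining mass of $1/2$ among types 2 and 3 in proportion to $\alpha(U_o)$. ∎

### 4.4 The Algorithm

The algorithm follows the regularized leader, analyzed through local norms in the manner of Abernethy et al. (2008). Step 4 subtracts an optimistic bonus, an idea due to Auer et al. (2002). The bonus is needed only in Section 4.5.

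> **Algorithm 2** Semidefinite Bandit Submodular Minimization
>
> Input: $\kappa$ and $\eta$, such that $\gamma=160\,d\sqrt\kappa\,\eta\le1/2$.
>
> For $t=1,\dots,T$:
> 1. Let $Y_t$ minimize $\Phi_t(Z)=\sum_{s<t}\langle\tilde U_s,Z\rangle+R(Z)/\eta$ over $\mathcal K$.
> 2. With $Q$, the outcomes, $p$ and $p'$ defined at $Y_t$, draw $o$ from $\tilde p=(1-\gamma)p+\gamma p'$.
> 3. Play $S_t=A_o$, observe $f_t(S_t)$, and set $\hat U_t=f_t(S_t)U_o/\tilde p_o$.
> 4. Set $B_t=\hat U_tQ\hat U_t^{\mathsf T}$ and $\tilde U_t=\hat U_t-\eta B_t$.

Appendix A implements these steps in polynomial time.

In round $t$, the seminorms $\alpha$ and $\beta$ are taken at $Y_t$. Put $q_t=\alpha(\hat U_t)\beta(\hat U_t)$. Let $W_t=\mathbf E_t\hat U_t$, which is the matrix of Lemma 11 for $f_t$. Lemmas 11 and 12 give
$$\langle W_t,Z^S\rangle\le f_t(S),\qquad\mathbf E_tf_t(S_t)\le\langle W_t,Y_t\rangle+2\gamma,\tag{8}$$
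$$\eta\,\alpha(\hat U_t)\le\frac1{20\sqrt\kappa},\qquad\mathbf E_tq_t=O(d^{3/2}\sqrt\kappa).\tag{9}$$
The matrix $B_t$ is positive semidefinite, has zero column sums, and satisfies $\langle B_t,Y_t\rangle\le q_t$.

**Lemma 13** *For every $Z\in\mathcal K$,*
$$\sum_t\langle\tilde U_t,Y_t-Z\rangle\le\frac{O(d\log d)}\eta+50\eta\sum_tq_t .$$

**Proof** For any row vector $a$, the row vector $aQ\hat U_t^{\mathsf T}$ has $\ell_1$-norm at most $\|a\|_Q\,\alpha(\hat U_t)$. Its $Q$-norm is at most $\sqrt{2\kappa}$ times that. So (9) implies $\alpha(\tilde U_t)\le2\alpha(\hat U_t)\le1/(10\eta)$ and $\beta(\tilde U_t)\le2\beta(\hat U_t)$.

Let $Z'\in\mathcal K$ and $D=D(Z',Y_t)$. By Lemma 7,
$$\langle\tilde U_t,Y_t-Z'\rangle-D/\eta\le10\sqrt{q_tD}-D/(2\eta)\le50\eta q_t .$$
First-order optimality of $Y_t$ gives
$$\Phi_t(Z')\ge\min\Phi_t+D/\eta.\tag{10}$$
Therefore $\min\Phi_{t+1}\ge\min\Phi_t+\langle\tilde U_t,Y_t\rangle-50\eta q_t$. Sum over $t$, and use $\min\Phi_{T+1}\le\Phi_{T+1}(Z)$ together with the bound on the range of $R$. ∎

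**Theorem 14** *Against an oblivious adversary, Algorithm 2 satisfies*
$$\mathbf E[\mathrm{Regret}_T]=O\Big(\frac{d\log d}\eta+\eta\,d^{3/2}\sqrt\kappa\,T\Big).$$

**Proof** Let $S$ be the best set. By (8) and the properties of $B_t$,
$$\mathbf E_tf_t(S_t)-f_t(S)\le\mathbf E_t\langle\tilde U_t,Y_t-Z^S\rangle+\eta\,\mathbf E_tq_t+2\gamma .$$
Sum over $t$, and apply Lemma 13 and (9). ∎

### 4.5 High Probability Bounds on the Regret

**Theorem 15** *Fix $S\in\mathcal L$ and $\ell>0$. Against an adaptive adversary, with probability at least $1-4e^{-\ell}$,*
$$\sum_t\big(f_t(S_t)-f_t(S)\big)=O\Big(\frac{d\log d+d\ell/\kappa}\eta+\eta\,d^{3/2}\sqrt\kappa\,T\Big).$$

**Proof** For $|a|\le1/2$ we have $e^{a-a^2}\le1+a$. So if $a_t\in[-\frac12,\frac12]$ is determined by the end of round $t$, then $\exp\sum_t(a_t-a_t^2-\mathbf E_ta_t)$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-\ell}$,
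$$\sum_t(a_t-a_t^2)\le\sum_t\mathbf E_ta_t+\ell.\tag{11}$$

Let $\theta=\eta\kappa/(2d)$. For $Z\in\mathcal K$ we have $\operatorname{tr}(ZQ^{-1})\le1+d/\kappa\le2d/\kappa$. Cauchy–Schwarz, applied to $Z^{1/2}\hat U_tQ^{1/2}$ and $Z^{1/2}Q^{-1/2}$, gives
$$\theta\langle\hat U_t,Z\rangle^2\le\eta\langle B_t,Z\rangle\le\eta\,\alpha(\hat U_t)^2.\tag{12}$$

Apply (11) to the four sequences $\theta\langle\hat U_t,Z^S\rangle$, $-\theta\langle\hat U_t,Y_t\rangle$, $\eta f_t(S_t)$ and $\eta^2q_t$. They lie in $[-\frac12,\frac12]$ by (9), (12) and $\gamma\le 1/2$. Using (8), (9) and (12), we obtain respectively
$$\begin{aligned}
\textstyle\sum_t\langle\tilde U_t,Z^S\rangle&\le\textstyle\sum_tf_t(S)+\ell/\theta,\\
\textstyle\sum_t\langle W_t,Y_t\rangle&\le\textstyle\sum_t\langle\tilde U_t,Y_t\rangle+2\eta\sum_tq_t+\ell/\theta,\\
\textstyle\sum_tf_t(S_t)&\le\textstyle\sum_t\langle W_t,Y_t\rangle+(2\gamma+\eta)T+\ell/\eta,\\
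\textstyle\sum_tq_t&\le O(d^{3/2}\sqrt\kappa\,T)+2\ell/\eta^2 .
\end{aligned}$$
Combining these with Lemma 13 proves the theorem. ∎

**Proof of Theorem 3** In each case we choose $\eta$ to balance the two terms of the bound. If this makes $\gamma>1/2$, the second term is $\Omega(T)$, and any algorithm meets the bound.

For (a), take $\kappa=\log d$. Theorem 14 gives expected regret $O(d^{5/4}(\log d)^{3/4}\sqrt T)$. The best set is fixed in advance, so Theorem 15 with $\ell=\log(4/\varepsilon)$ gives the high probability bound.

For (b), take $\kappa=d$ and $\ell=n+\log(4/\varepsilon)$. A union bound over $\mathcal L$ shows that, with probability at least $1-\varepsilon$,
$$\mathrm{Regret}_T=O\Big(\frac{d\log d+\log(1/\varepsilon)}\eta+\eta d^2T\Big).$$
Balancing gives the high probability bound. For a fixed $\eta$, the display holds for every $\varepsilon$. Taking $\eta=\sqrt{\log d/(dT)}$ and integrating the tail gives the bound in expectation. ∎

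## 5. Conclusions and Open Questions

Bandit submodular minimization admits regret $\mathrm{poly}(n)\sqrt T$ in polynomial time, on every distributive lattice. With full information, the minimax rate on every such lattice is also attainable in polynomial time.

We do not claim that the powers of $n$ in Theorem 3 are optimal, and our bound for adaptive adversaries is weaker than the one for oblivious adversaries. The best coefficient of $\sqrt T$ that is valid for all horizons remains to be determined. Algorithm 2 also has large constants and a running time of high degree, so a combinatorial algorithm with a similar guarantee would be of interest.

## Appendix A. Implementation of Algorithm 2

**Step 1.** This is a convex program with polynomially many explicit constraints. A relative interior point of $\mathcal K$ is the average of $Z^S$ over the up-sets $S$ generated by at most two elements. To see this, note first that the average has rank $d-1$, while the equality constraints force $Y(e_{\hat0}+e_{\hat1})=0$. Next, if $j\in\{i,k\}$ or $j$ lies between $i$ and $k$ in the order, those constraints force $s_{ijk}=0$. Otherwise, the up-set generated by $\{j\}$ or by $\{i,k\}$ gives $s_{ijk}=4$.

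The ellipsoid method therefore solves the program to any inverse-polynomial accuracy (Grötschel et al., 1988). By (9) and (10), the exact minimizer has $D(Z^S,Y_t)\le\mathrm{poly}(n,T)$ for all $S$. Each slack $s$ in $R$ satisfies $d^{-2}(2-\sqrt s)^2/(2\sqrt s)\le D(Z^S,Y_t)$ for some $S$. Hence all these slacks are at least $1/\mathrm{poly}(n,T)$.

It follows that $\nabla R$ has a polynomial Lipschitz constant near $Y_t$. Moreover, $R$ is $\Omega(d^{-2})$-strongly convex. A sufficiently accurate feasible solution is therefore regular, and satisfies (10) up to an additive $1/T$. Using it in place of $Y_t$ adds at most one to the bound of Lemma 13.

**Step 2.** Outcomes of types 2, 3 and 4 with positive probability can be listed explicitly. Rejection sampling from $\nu_0$ produces $z\sim\nu$. To draw a type 1 outcome under $p$, choose a sign and a set $A$ with probability $\frac12\mu_{X(\pm z)}(A)$. To draw one under $p'$, choose uniformly among the $n+1$ sets with $G_A(X(z))>0$.

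**Step 3.** Only type 1 needs attention. For it,
$$\frac{U_o}{\tilde p_o}=\frac{2(1-\delta)\,\mathbf E[v_A(X)w^{\mathsf T}\mid\Omega_A]}{(1-\gamma)(1-\delta)\,\mathbf E[G_A(X)\mid\Omega_A]+\gamma/(n+1)}.$$
The integrands are bounded, and the denominator is at least $1/\mathrm{poly}(n,T)$. The set $\Omega_A$ is an explicit polyhedron, so the conditional density is log-concave.

Let $\iota$ be inverse-polynomial in $n$ and $T$. Type 1 outcomes with $P_A<\iota2^{-n}$ are drawn with total probability $O(\iota)$. For every other $A$, the conditional density has bounded support, is Lipschitz continuous on $\Omega_A$, and has supremum and Lipschitz constant at most $2^{\mathrm{poly}(n)}/\iota$. Convex programming then finds a ball of radius $(\iota/2)^{\mathrm{poly}(n)}$ on which the density is within a constant factor of its supremum. From such a ball, a log-concave density can be sampled to inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2006).

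Replace both conditional expectations by empirical averages, and return zero if the time budget is exceeded. The resulting estimate always has zero column sums and obeys the first bound in (9). With polynomially many samples, it is within $\iota$ of the exact estimate in the seminorm $\alpha$, except with probability $O(\iota)$.

Each conditional expectation in (8) and (9) thus changes by at most $\iota\cdot\mathrm{poly}(n,T)$. Sections 4.4 and 4.5 use no other property of $\hat U_t$. For small enough $\iota$, the regret bounds therefore increase by $O(1)$.
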